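# A Short Proof of the Asymptotic Normality of an Estimate of a Regression Functional

Claude

*Autonomous unpublished manuscript*

**Abstract**

Györfi and Walk (2015) proved a central limit theorem for a partitioning based estimate of the second moment of the regression function. A short elementary proof is given, in which one leave-one-out identity reduces the theorem to the central limit theorem for i.i.d. sums. The proof needs no condition on the distribution of the observation vector, and only a bounded conditional second moment of the response.

**Keywords:** regression functional, partitioning estimate, central limit theorem, Efron–Stein inequality

## 1. Introduction

This paper gives a simpler proof of the main theorem of Györfi and Walk (2015). We show that their estimate, once centered, differs from an average of i.i.d. variables by a term of variance $o(1/n)$. For this it is enough to compute how the estimate changes when one observation is added to each half of the data.

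Let $(X,Y)$ take values in $\mathbb R^d\times\mathbb R$, with $\mathbb E\{Y^2\}<\infty$. Write $\mu$ for the distribution of $X$, and put

$$m(x)=\mathbb E\{Y\mid X=x\},\qquad M_2(x)=\mathbb E\{Y^2\mid X=x\}.$$

The smallest mean squared error with which $Y$ can be predicted from $X$ is $\mathbb E\{Y^2\}-S^*$, where

$$S^*=\int m(x)^2\mu(dx).$$

An estimate of $S^*$ therefore indicates how useful a given set of features is for predicting $Y$.

Györfi and Walk (2015) split the fluctuation of their estimate of $S^*$ into two parts. They treat the first by a conditional Berry–Esseen bound. For the second they Poissonize the sample, verify Lyapunov's condition by the Marcinkiewicz–Zygmund inequality, apply a de-Poissonization theorem (Beirlant et al., 1994; Beirlant and Mason, 1995), and compare the Poisson and binomial centerings. We know of no other published proof. Devroye et al. (2018) obtained a normal limit for the first nearest neighbor analogue when $X$ has a density, but that result does not cover the partitioning estimate.

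Our proof uses none of these steps. Instead, we subtract a linear term and bound the variance of the remainder by the inequality of Efron and Stein (1981). This strategy is known: del Barrio and Loubes (2019) used it for empirical transportation costs, and Lin and Han (2022) used a related argument for Chatterjee's rank correlation. Our linear term is a two-sample form of the familiar expression $2Ym(X)-m(X)^2$ (cf. Doksum and Samarov, 1995). The contribution here is identity (9), which reduces the variance bound to the $L_2$ consistency of two cell averages. Both auxiliary lemmas, including the Efron–Stein inequality, are proved in a few lines at the end.

## 2. The Splitting Estimate

The data consist of $2n$ independent copies of $(X,Y)$, divided into

$$Z_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}\quad\text{and}\quad D_n'=\{(X_1',Y_1'),\dots,(X_n',Y_n')\}.$$

Let $\mathcal P_n$ be a partition of $\mathbb R^d$ into cubes of side length $h_n$, where

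$$h_n\to0\quad\text{and}\quad nh_n^d\to\infty. \tag{1}$$

Denote by $A_n(x)$ the cell containing $x$, and by $\mathbb I$ the indicator function. With the convention $0/0=0$, the partitioning regression estimate is

$$m_n(x)=\frac{\sum_{i=1}^n Y_i\,\mathbb I_{\{X_i\in A_n(x)\}}}{\sum_{i=1}^n \mathbb I_{\{X_i\in A_n(x)\}}},$$

and the Györfi–Walk estimate of $S^*$ is

$$S_n=\frac1n\sum_{i=1}^nY_i'm_n(X_i').$$

**Theorem 1** *Suppose that (1) holds and that, for some finite constant $K$,*

$$M_2(X)\le K\quad\text{a.s.} \tag{2}$$

*Put*

$$\sigma^2=2\int M_2(x)m(x)^2\mu(dx)-\left(\int m(x)^2\mu(dx)\right)^2-\int m(x)^4\mu(dx).$$

*Then*

$$\sqrt n\,(S_n-\mathbb E\{S_n\})\stackrel{\mathcal D}{\to}N(0,\sigma^2).$$

*In particular, if $\sigma>0$, then $\sqrt n\,(S_n-\mathbb E\{S_n\})/\sigma\stackrel{\mathcal D}{\to}N(0,1)$.*

This contains Theorem 1 of Györfi and Walk (2015). Their condition $\mathbb E\{|Y|^3\mid X\}<C$ implies (2) with $K=C^{2/3}$, by Jensen's inequality. They also assume that $\mu$ is non-atomic and has bounded support, and neither assumption is needed here. Their normalization presupposes $\sigma>0$; for $\sigma=0$, our limit is the point mass at zero. As in their theorem, the centering is at $\mathbb E\{S_n\}$, and no claim is made about the bias.

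The next section contains the proof.

## 3. Proof of Theorem 1

Put

$$\xi_i=Y_i'm(X_i')+m(X_i)\big(Y_i-m(X_i)\big),\qquad R_n=nS_n-\sum_{i=1}^n\xi_i.$$

By (2) and Jensen's inequality, $m(X)^2\le K$ a.s. and $\mathbb E\{m_n(x)^2\}\le K$ for all $x$. Hence $\xi_i$ and $R_n$ are square integrable, and

$$\sqrt n\,(S_n-\mathbb E\{S_n\})=\frac1{\sqrt n}\sum_{i=1}^n(\xi_i-\mathbb E\{\xi_i\})+\frac{R_n-\mathbb E\{R_n\}}{\sqrt n}. \tag{3}$$

The $\xi_i$ are i.i.d., and each is the sum of two independent terms, so

$$\operatorname{Var}(\xi_i)=\int M_2m^2\,d\mu-\left(\int m^2\,d\mu\right)^2+\int m^2(M_2-m^2)\,d\mu=\sigma^2.$$

By (3), the classical central limit theorem and Slutsky's lemma, it suffices to show that

$$\operatorname{Var}(R_n)/n\to0. \tag{4}$$

To this end define

$$N_n(x)=1+\sum_{i=1}^{n-1}\mathbb I_{\{X_i\in A_n(x)\}}$$

and

$$f_n(x)=\frac{\sum_{i=1}^{n-1}Y_i\,\mathbb I_{\{X_i\in A_n(x)\}}}{N_n(x)-1},\qquad g_n(x)=\frac{\sum_{i=1}^{n}Y_i'\,\mathbb I_{\{X_i'\in A_n(x)\}}}{N_n(x)}.$$

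Thus $f_n$ is the estimate $m_n$ computed without $(X_n,Y_n)$. The function $g_n$ does not involve $(X_n,Y_n)$ either. Let $\|\cdot\|$ be the norm of $L_2(\mu)$, and put

$$e_n=\mathbb E\{\|f_n-m\|^2+\|g_n-m\|^2\}.$$

Then (4) follows from the two relations

$$\operatorname{Var}(R_n)/n\le12Ke_n \tag{5}$$

and

$$e_n\to0. \tag{6}$$

**Proof of (5).**
The variable $R_n$ is a symmetric function of the i.i.d. vectors $W_i=(X_i,Y_i,X_i',Y_i')$, $i=1,\dots,n$, while

$$R_n^-=\sum_{i=1}^{n-1}\big(Y_i'f_n(X_i')-\xi_i\big)$$

depends only on $W_1,\dots,W_{n-1}$. By the Efron–Stein inequality (Lemma 2),

$$\operatorname{Var}(R_n)/n\le\mathbb E\{(R_n-R_n^-)^2\}. \tag{7}$$

Adding $(X_n,Y_n)$ to the sample changes the average in one cell only:

$$m_n(x)-f_n(x)=\mathbb I_{\{x\in A_n(X_n)\}}\,\frac{Y_n-f_n(X_n)}{N_n(X_n)}. \tag{8}$$

This also holds if the cell was empty before, since then $f_n(X_n)=0$ and $N_n(X_n)=1$. Evaluate (8) at $X_i'$, multiply by $Y_i'$ and sum over $i\le n$. This gives

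$$nS_n-\sum_{i=1}^{n-1}Y_i'f_n(X_i')=Y_n'f_n(X_n')+g_n(X_n)\big(Y_n-f_n(X_n)\big). \tag{9}$$

The right-hand side becomes $\xi_n$ when $f_n$ and $g_n$ are replaced by $m$. Subtracting $\xi_n$ from (9), we obtain

$$R_n-R_n^-=Y_n'\,(f_n-m)(X_n')-m(X_n)\,(f_n-m)(X_n)+\big(Y_n-f_n(X_n)\big)\,(g_n-m)(X_n).$$

Since $f_n$ is independent of $W_n$, condition (2) shows that each of the first two terms has second moment at most $K\,\mathbb E\{\|f_n-m\|^2\}$.

For the third term, condition on $X_1,\dots,X_n$ and $D_n'$. This fixes $(g_n-m)(X_n)$, and each $Y_i$ has conditional second moment at most $K$. The same bound holds for $f_n(X_n)$, which is either zero or the average of a now fixed set of the $Y_i$. So $Y_n-f_n(X_n)$ has conditional second moment at most $4K$. As $g_n$ is independent of $X_n$, the third term has second moment at most $4K\,\mathbb E\{\|g_n-m\|^2\}$.

Now (5) follows from (7) and the inequality $(u+v+w)^2\le3(u^2+v^2+w^2)$.

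**Proof of (6).**
Fix a cell $A\in\mathcal P_n$ with $p=\mu(A)>0$, and put $\lambda=np$ and $a=\mathbb E\{Y\mid X\in A\}$, so that $a^2\le K$. Write $N,f,g$ for the values of $N_n,f_n,g_n$ on $A$. Then $N-1$ is binomial with parameters $(n-1,p)$.

If $N=1$, then $f=0$. Otherwise, given $N$, the variable $f$ is distributed as an average of $N-1$ i.i.d. variables with mean $a$ and variance at most $K$. In both cases

$$\mathbb E\{(f-a)^2\mid N\}\le\frac{2K}{N}.$$

The numerator of $g$ is independent of $N$, with mean $\lambda a$ and variance at most $K\lambda$. Therefore

$$\mathbb E\{(g-a)^2\mid N\}\le K\,\frac{\lambda+(N-\lambda)^2}{N^2}.$$

Add these bounds and note that $2N+\lambda+(N-\lambda)^2=(N+1-\lambda)^2+3\lambda-1$. Lemma 3 then gives

$$\mathbb E\{(f-a)^2+(g-a)^2\}\le10K\min\{1,1/\lambda\}. \tag{10}$$

Let $\bar m_n$ be the orthogonal projection of $m$ in $L_2(\mu)$ onto the functions that are constant on each cell. Its value on $A$ is $a$. Both $f_n$ and $g_n$ are constant on each cell, so Pythagoras' theorem and (10) yield

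$$e_n\le10K\sum_{A\in\mathcal P_n}\min\{\mu(A),1/n\}+2\|\bar m_n-m\|^2. \tag{11}$$

Both terms tend to zero by standard arguments (cf. Chapter 4 of Györfi et al., 2002), which we include. For any $r>0$, at most $(2r/h_n+2)^d$ cells meet $[-r,r]^d$. Hence the sum in (11) is at most

$$\frac{(2r/h_n+2)^d}{n}+\mu\big(\mathbb R^d\setminus[-r,r]^d\big).$$

Letting $n\to\infty$ and then $r\to\infty$, we see from (1) that the sum tends to zero.

Next, let $\varphi$ be continuous with compact support. Since $h_n\to0$, there are functions $\varphi_n$, constant on the cells of $\mathcal P_n$, that converge uniformly to $\varphi$. Thus

$$\|\bar m_n-m\|\le\|\varphi_n-m\|\to\|\varphi-m\|.$$

Such $\varphi$ are dense in $L_2(\mu)$, so $\|\bar m_n-m\|\to0$. This proves (6), and with it Theorem 1. ∎

It remains to give the two lemmas. The first is a form of the inequality of Efron and Stein (1981), with its usual martingale proof (see Theorem 3.1 in Boucheron et al., 2013). The second uses the index shift by which inverse binomial moments are commonly bounded (cf. Lemma 4.1 in Györfi et al., 2002).

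**Lemma 2** *Let $R$ be a square integrable symmetric function of i.i.d. random vectors $W_1,\dots,W_n$, and let $R^-$ be a measurable function of $W_1,\dots,W_{n-1}$. Then*

$$\operatorname{Var}(R)\le n\,\mathbb E\{(R-R^-)^2\}.$$

**Proof.** Put $V_i=R-\mathbb E\{R\mid W_j,\ j\ne i\}$. By independence,

$$\mathbb E\{V_i\mid W_1,\dots,W_i\}=\mathbb E\{R\mid W_1,\dots,W_i\}-\mathbb E\{R\mid W_1,\dots,W_{i-1}\}.$$

These differences are orthogonal and sum to $R-\mathbb E\{R\}$. By Jensen's inequality and symmetry, $\operatorname{Var}(R)\le\sum_{i}\mathbb E\{V_i^2\}=n\,\mathbb E\{V_n^2\}$. Finally, $\mathbb E\{V_n^2\}\le\mathbb E\{(R-R^-)^2\}$, because conditional expectation minimizes the mean squared error. ∎

**Lemma 3** *Let $N-1$ be binomial with parameters $(n-1,p)$, where $0<p\le1$, and put $\lambda=np$. Then*

$$\mathbb E\left\{\frac{(N+1-\lambda)^2+3\lambda}{N^2}\right\}\le10\min\{1,1/\lambda\}.$$

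**Proof.** If $\lambda\le1$, the fraction is at most $4+3=7$. So it suffices to prove the bound $10/\lambda$. Let $B$ be binomial with parameters $(n+1,p)$. For $1\le k\le n$,

$$\frac{\mathbb P\{N=k\}}{k^2}\le\frac{2\,\mathbb P\{N=k\}}{k(k+1)}=\frac{2\,\mathbb P\{B=k+1\}}{n(n+1)p^2}\le\frac{2}{\lambda^2}\,\mathbb P\{B=k+1\}.$$

Multiply by $(k+1-\lambda)^2+3\lambda$ and sum over $k$. Since

$$\mathbb E\{(B-\lambda)^2\}=(n+1)p(1-p)+p^2\le(n+1)p\le2\lambda,$$

the expectation in the lemma is at most $2(2\lambda+3\lambda)/\lambda^2=10/\lambda$. ∎
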